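# The Communication Cost of Learning Optimal Bayesian Networks with Almost No Redundant Work under Static Score Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much communication is needed to find an optimal Bayesian network on $n$ nodes, with unrestricted parent sets, when $P$ processors share the work almost perfectly. Local scores are a black box, and the scores that each processor may calculate are fixed in advance, possibly at random. Each processor calculates at most a fraction $(1+\varepsilon)/P$ of all local scores, and the search may miss the optimum with probability $\eta$. We assume that $P\ge3$, $\varepsilon\le1$, $\eta\le1/2$, and that $\ln P$, $1/\varepsilon$ and $\ln(1/\eta)$ are at most $n^{1/10}$. Put
$$d=\frac{\varepsilon^2n}{\ln P\cdot\ln(n/\eta)}.$$
We give an algorithm with linear speedup that transmits only $2^{n-\Omega(d)}$ words, in a constant number of rounds. Earlier work-optimal algorithms transmit $\Omega(2^n)$ words. For $P$ above a constant, we prove that every algorithm in this model needs $2^{n-O(d)}$ bits in two cases: when $\varepsilon$ is constant and $\eta$ is below a small constant, and when $\eta\le n^{-6}$. In particular, for fixed $\varepsilon$ and fixed small $\eta$, the optimal communication is $2^{n-\Theta(n/(\log P\log n))}$. All results are asymptotic in $n$.

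**Keywords:** optimal Bayesian network structure, parallel algorithm, communication complexity

## 1. Introduction

The structure of a Bayesian network is a directed acyclic graph (DAG) on a set of random variables. Score-based learning asks for the DAG that minimizes a sum of local scores, one for each node and its parent set. Dynamic programming (DP) over node subsets solves this problem exactly (Ott et al., 2004; Koivisto and Sood, 2004). Without a restriction on parent sets, it calculates $n2^{n-1}$ local scores and fills tables of the same size. These tables soon exceed the memory of one computer.

Tamada et al. (2011) spread the tables over a distributed memory machine. They grouped subsets into overlapping blocks, accepting some redundant calculation in exchange for fewer communications. This allowed an unrestricted search on 32 nodes, but communication took 81% of that run. Nikolova et al. (2013) obtained a work-optimal algorithm by mapping the subset lattice to a hypercube of processors, and Chen et al. (2014) extended that mapping to edge posteriors. All of these algorithms transmit $\Omega(2^n)$ values.

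Another approach divides the node orders among independent subproblems. For bounded in-degree, the pairwise scheme of Parviainen and Koivisto (2009) runs on $2^p$ processors with almost no communication, but its efficiency is only $(2/3)^p$. Ameli et al. (2026), Dallant and Kozma (2026) and Andoni et al. (2026) found much better divisions by running the DP on general set systems. Their results concern exponential space-time trade-offs for permutation problems of bounded degree. They do not treat unrestricted parent sets, where one table entry depends on exponentially many scores.

These works leave open the question that motivates Tamada et al. (2011): how much communication can a small amount of redundant calculation remove? Their minimality statements concern blocks within one layer of one recurrence, and do not apply to other algorithms.

We answer this question for *static* algorithms, which assign the score calculations to processors before seeing any score. The parallel structure learning algorithms above are static. With the parameter range and the quantity $d$ of the abstract, our results are as follows.

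* The algorithm *Halo-OS* has overhead $1+\varepsilon$ in score calculations and constant overhead in all other operations. It transmits $2^{n-\Omega(d)}$ words (Theorem 6). Thus an arbitrarily small constant overhead reduces communication by a superpolynomial factor.
* With any constant overhead, enough processors and a small enough failure probability, every static algorithm needs $2^{n-O(n/(\ln P\ln(n/\eta)))}$ bits (Theorem 12). In particular, $(2-c)^n$ bits do not suffice for any constant $c>0$, even if $P$ and $\eta$ are fixed.
* For $\eta\le n^{-6}$ and enough processors, the quadratic dependence of $d$ on $\varepsilon$ is also optimal (Theorem 14).

The lower bounds allow arbitrary messages and unlimited local computation. They hold for integer scores of polynomial size.

Section 2 defines the problem and the model. Section 3 presents the algorithm, and Section 4 the lower bounds. Section 5 discusses the scope of the results. The appendices prove three auxiliary inequalities.

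## 2. Preliminaries

We first recall the search problem and its DP, and then define the parallel model.

### 2.1 Bayesian Network Structure Search

Let $V$ be a set of $n$ nodes. The input is a table of local scores $s(v,B)$ for $v\in V$ and $B\subseteq V\setminus\{v\}$. The task is to find a DAG that minimizes $\sum_v s(v,Pa(v))$, where $Pa(v)$ is the parent set of $v$.

We identify sets with their indicator vectors and write $\mu$ for the uniform measure on a cube. The interval $[B,A]$ is the family of sets $C$ with $B\subseteq C\subseteq A$.

### 2.2 Optimal Search using Dynamic Programming

Let $F(v,A)=\min_{B\subseteq A}s(v,B)$, and let $Q(A)$ be the optimal score of a DAG on $A$. The algorithm of Ott et al. (2004) uses $Q(\emptyset)=0$ and
$$F(v,A)=\min\Big\{s(v,A),\ \min_{a\in A}F(v,A\setminus\{a\})\Big\},\tag{1}$$
$$Q(A)=\min_{v\in A}\big\{Q(A\setminus\{v\})+F(v,A\setminus\{v\})\big\}.\tag{2}$$
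It needs $n2^{n-1}$ score calculations, $O(n^22^n)$ other operations and $O(n2^n)$ words of memory. A word holds a score or a subset of $V$.

### 2.3 Parallel Model

**Definition 1 (Static algorithm)** *A static algorithm with load $\rho$ first tosses its coins. From the coins alone, it determines sets $W_1,\dots,W_P$ of pairs $(v,B)$, each of size at most $\rho\,n2^{n-1}/P$. Processor $j$ may calculate only the scores in $W_j$. The processors exchange messages, and one of them outputs a DAG. The algorithm has failure probability $\eta$ if, for every input, the output is optimal with probability at least $1-\eta$. Its communication is the worst-case total length of the messages.*

As usual in communication complexity, only message contents carry information. Our lower bounds hold even if every message is visible to all processors.

Throughout the paper, $n$ is sufficiently large and
$$P\ge3,\qquad 0<\varepsilon\le1,\qquad 0<\eta\le\tfrac12,\qquad \max\{\ln P,\ 1/\varepsilon,\ \ln(1/\eta)\}\le n^{1/10}.\tag{3}$$
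We put $L=\ln(n/\eta)$ and $d=\varepsilon^2n/(L\ln P)$. By (3), $d\ge n^{3/5}/2$.

## 3. Parallel Optimal Search Algorithm

Each processor runs the DP on its own region of the subset lattice. The regions overlap slightly, so that with high probability one region contains all prefixes of an optimal order. That region also contains every optimal parent set that is close to its prefix. A parent set far from its prefix may lie elsewhere. In that case the interval between the two sets is large, and the score can be relayed through a very sparse family of checkpoints.

We use the following parameters:
$$r=\lceil6L\rceil,\qquad t=2\left\lceil\tfrac12(72r/\varepsilon)^2(2+\ln P)\right\rceil,\qquad g=\left\lfloor\frac{rn}{33t}\right\rfloor,\qquad q=\left\lfloor\frac g{16r}\right\rfloor.$$
By (3), we have $t=O(\sqrt n)$, $g=\Theta(d)$, $n/q=O(\sqrt n)$ and $3rq\ge g/6$. Also $g\le\varepsilon n/1000$.

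### 3.1 Overlapping Separation of Combinations

We first cover a small cube by $P$ sets with little overlap. The construction is a balanced form of ball carving, in the spirit of the sparse covers of Awerbuch and Peleg (1990).

**Lemma 2 (Balanced cover)** *There are sets $U_1,\dots,U_P\subseteq\{0,1\}^t$, each of measure at most $(1+\varepsilon/2)/P$, such that every Hamming ball of radius $r$ is contained in one of them. They can be constructed deterministically in time $2^{O(t)}$.*

**Proof** Let $\Phi(i)$ be the measure of a ball of radius $i$, with $\Phi(i)=0$ for $i<0$. Put $w(y)=9r\sqrt{\ln(e/y)/t}$. For $\varepsilon/(4P)\le y\le1/2$, the choice of $t$ gives $w(y)<1$. Appendix A shows that the largest integer $i$ with $\Phi(i)\le y$ satisfies
$$\Phi(i-2r)\ge(1-w(y))\,\Phi(i+1)>0.\tag{4}$$

Start with $\Omega=\{0,1\}^t$, and fill $U_1,U_2,\dots$ in turn. Each set starts with capacity $y_0=(1+\varepsilon/2)/P\le1/2$ and is closed when its remaining capacity $y$ falls below $\varepsilon/(4P)$.

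While $\Omega\ne\emptyset$, take $i$ as in (4). By averaging over centers, there is a point $c$ such that
$$\mu\big(\Omega\cap\mathrm{Ball}(c,i-2r)\big)\ge(1-w(y))\,\mu\big(\Omega\cap\mathrm{Ball}(c,i)\big)>0.$$
Add the piece $\Omega\cap\mathrm{Ball}(c,i)$ to the current set and subtract its measure, which is at most $y$, from $y$. Then delete $\mathrm{Ball}(c,i-2r)$ from $\Omega$.

Since $w$ is decreasing, the capacity spent on one set exceeds the measure deleted from $\Omega$ by at most
$$\int_0^{y_0}w(y)\,dy\le9ry_0\sqrt{\frac{2+\ln(1/y_0)}t}\le\frac\varepsilon{4P}.$$
The first inequality is Jensen's. A closed set has spent more than $(1+\varepsilon/4)/P$, so it has deleted more than $1/P$. Hence $\Omega$ is exhausted within $P$ sets.

Consider a ball of radius $r$, and the first step that deletes one of its points. At that step the whole ball lies in $\Omega$ and in $\mathrm{Ball}(c,i)$, so it lies in the added piece. Finally, there are at most $2^t$ steps, and each center can be found by exhaustive search. ■

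**Definition 3 (Region)** *Let $T$ be a uniformly random $t$-subset of $V$, and identify its subsets with $\{0,1\}^t$. With $\bar n=\lfloor n/2\rfloor$, the region of processor $j$ is*
$$R_j=\{A\subseteq V:A\cap T\in U_j\}\ \cup\ \{A\subseteq V:\big||A|-\bar n\big|>g\}.$$

Running the DP on a randomly placed set system is also the approach of Ameli et al. (2026) and Dallant and Kozma (2026). Here the systems must almost partition the lattice, and each must also receive scores from the others.

### 3.2 Checkpoints

**Definition 4 (Checkpoint)** *Partition $V$ uniformly at random into $q$ blocks whose sizes differ by at most one. Give each node an independent uniform vector in $\mathbb F_2^{3r}$. A set $M\subseteq V$ is a checkpoint if, within every block, the vectors of its nodes sum to zero. We write $\mathcal M$ for the family of checkpoints. A set $D\subseteq V$ is rich if, within every block, the vectors of its nodes span $\mathbb F_2^{3r}$.*

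Relaying values through a sparse random family resembles the hub sampling of Ullman and Yannakakis (1991) and the representation technique of Howgrave-Graham and Joux (2010). The block structure allows us to minimize over subsets without leaving $\mathcal M$.

**Lemma 5 (Checkpoints meet large intervals)**

1. *A fixed set of $g$ nodes is rich with probability at least $1-n2^{-r}$.*
2. *If $D$ is rich and disjoint from $B$, then $[B,B\cup D]$ contains a checkpoint.*
3. *If $V$ is rich, then $|\mathcal M|\le2^{n-g/6}$.*

**Proof** A fixed $g$-set has on average at least $g/(2q)\ge8r$ nodes in a given block. By the Chernoff bound for sampling without replacement, it has fewer than $4r$ with probability at most $e^{-r}$. A list of $4r$ uniform vectors lies in some hyperplane with probability at most $2^{3r}2^{-4r}$. A union bound over the blocks proves part 1.

For part 2, choose in each block a subset of $D$ whose sum cancels that of $B$. For part 3, the checkpoints are the solutions of $3rq$ independent linear equations. ■

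### 3.3 Halo-OS Algorithm

Algorithm 1 restricts recurrence (1) to a region, and Algorithm 2 is the main procedure. Every finite value indexed by $(v,A)$ is stored and sent together with a parent set $B\subseteq A$ that attains it. An empty minimum is $+\infty$.

---

**Algorithm 1** *Sweep*$(R,\sigma)$

**Input:** a region $R$, and values $\sigma(v,A)$ for $A\in R$ and $v\notin A$.
**Output:** values $G(v,A)$ with the same indices.

1. For each $A\in R$ in order of increasing size, and each $v\notin A$, set
$$G(v,A)\leftarrow\min\Big\{\sigma(v,A),\ \min_{a\in A:\ A\setminus\{a\}\in R}G(v,A\setminus\{a\})\Big\}.$$
2. Return $G$.

---

**Algorithm 2** *Halo-OS*$(V,s,P,\varepsilon,\eta)$

**Input:** nodes $V$, a score function $s$, and parameters satisfying (3).
**Output:** a DAG on $V$.

1. Processor 1 draws $T$, the blocks and the vectors, and sends them to all processors. If $V$ is not rich, return the empty graph.
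2. Each processor $j$ builds $R_j$ and calculates $s(v,B)$ for all $B\in R_j$ and $v\notin B$.
3. Each processor $j$ computes $G_j=\textit{Sweep}(R_j,s)$. It sends the values at checkpoints to processor 1.
4. For all $M\in\mathcal M$ and $v\notin M$, processor 1 computes
$$\widehat F(v,M)=\min\{G_j(v,M'):1\le j\le P,\ M'\in\mathcal M\cap R_j,\ M'\subseteq M\}.$$
It sends this table to all processors. Outside $\mathcal M$, we set $\widehat F=+\infty$.
5. Each processor $j$ computes $F_j=\textit{Sweep}(R_j,\min\{s,\widehat F\})$. It computes $Q_j$ by (2), using $F_j$ and only sets in $R_j$. If $Q_j(V)$ is finite, it sends the corresponding DAG and score to processor 1.
6. Processor 1 returns the best DAG received, or the empty graph if there is none.

---

**Theorem 6 (Performance of Halo-OS)** *Under (3), Halo-OS is a static algorithm with load $1+\varepsilon$ and failure probability $\eta$. Apart from score calculations, each processor uses $O(n^22^n/P)$ operations and $O(n2^n/P)$ words of memory. The communication is $2^{n-\Omega(d)}$ words. Each processor other than processor 1 sends at most two messages and receives at most two.*

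**Proof** *Correctness.* Fix an optimal DAG and a topological order $v_1,\dots,v_n$. Let $A_i=\{v_1,\dots,v_i\}$, and let $B_i\subseteq A_{i-1}$ be the parent set of $v_i$. Call $i$ *short* if $|A_{i-1}\setminus B_i|\le2g$, and *long* otherwise.

For short $i$, put $D_i^+=A_{i-1}\setminus B_i$ and $D_i^-=\emptyset$. For long $i$, fix disjoint $g$-subsets $D_i^+$ and $D_i^-$ of $A_{i-1}\setminus B_i$. Put
$$E_i=(A_{\bar n+3g}\setminus A_{\bar n-g})\cup D_i^+\cup D_i^-.$$
Since $|E_i|\le6g$,
$$\Pr\big[|T\cap E_i|\ge r\big]\le\binom{6g}r\Big(\frac tn\Big)^r\le\Big(\frac{6egt}{rn}\Big)^r\le2^{-r}.$$
By Lemma 5, the following hold except with probability $4n^22^{-r}\le\eta$: every $E_i$ meets $T$ in at most $r$ nodes, $V$ is rich, and $D_i^+$ and $D_i^-$ are rich for every long $i$. Assume that they hold.

Choose $j^*$ so that $U_{j^*}$ contains the ball of radius $r$ around $A_{\bar n}\cap T$. We claim that
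$$I_i:=[A_{i-1}\setminus D_i^+,\,A_{i-1}]\subseteq R_{j^*}\qquad\text{for every }i.$$
Let $C\in I_i$. If $||C|-\bar n|>g$, then $C$ lies in every region. Otherwise $\bar n-g\le i-1\le\bar n+3g$. Then $C$ differs from $A_{\bar n}$ only inside $E_i$, so $C\cap T\in U_{j^*}$. This proves the claim. In particular, all the prefixes $A_0,\dots,A_n$ lie in $R_{j^*}$.

A sweep gives $G(v,A)\le\sigma(v,B)$ whenever $B\subseteq A$ and $[B,A]\subseteq R$. For short $i$, the bottom of $I_i$ is $B_i$. Hence $F_{j^*}(v_i,A_{i-1})\le s(v_i,B_i)$.

For long $i$, Lemma 5 gives checkpoints $M^-\in[B_i,B_i\cup D_i^-]$ and $M^+\in I_i$. They satisfy $M^-\subseteq M^+$. Since $|T\cap D_i^-|\le r$, Lemma 2 places the whole interval $[B_i,B_i\cup D_i^-]$ in some region $R_j$. Therefore
$$F_{j^*}(v_i,A_{i-1})\le\widehat F(v_i,M^+)\le G_j(v_i,M^-)\le s(v_i,B_i).$$

Thus $Q_{j^*}(V)$ is at most the optimal score. Every finite $Q_j(V)$ is the score of an actual DAG, so the output is optimal.

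*Load.* By Hoeffding's inequality, the number of sets with $||A|-\bar n|>g$ is $2^ne^{-\Omega(n^{1/5})}=o(\varepsilon2^n/P)$. Every other set of $R_j$ contributes at most $n/2+g+1$ scores. The total is at most
$$(n/2+g+1)(1+\varepsilon/2)\,2^n/P+o(\varepsilon n2^n/P)\le(1+\varepsilon)\,n2^{n-1}/P.$$

*Time and memory.* Processor $j$ enumerates $R_j$ and stores it as a sorted list. For one set $A$, finding all sets $A\setminus\{a\}$ by binary search takes $O(n^2)$ operations, and so does updating its values. This gives the stated bounds for steps 2, 3 and 5.

For step 4, note that $\mathcal M$ is a product over the blocks. Start from the minimum of the values received at each checkpoint, and make one pass per block. A pass replaces the value at $M$ by the minimum over checkpoints $M'\subseteq M$ that agree with $M$ outside that block. After the last pass the table equals $\widehat F$. The cost, including messages, is $Pn^{O(1)}2^{n-g/6+O(\sqrt n)}=o(2^n/P)$.

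*Communication.* Steps 3 and 4 transmit $O(Pn2^{n-g/6})=2^{n-\Omega(d)}$ words. The other steps transmit $Pn^{O(1)}$ words. ■

## 4. Lower Bounds on Communication

We construct inputs with exponentially many candidate networks. Each candidate has $2m$ large parent sets that are close to one another. If two of them are scored on opposite sides of a cut between the processors, the candidate acts as one coordinate of a set disjointness problem. We then show that a small load forces this to happen often enough.

### 4.1 Construction of Hard Inputs

Fix a static algorithm with load $\rho=O(1)$. Let $m=\lfloor n^{1/10}\rfloor$. For parameters $0<\kappa\le1$ and $0<\lambda\le1/4$, put $p=1/(2(1-\lambda))$ and make the following random choices.

1. Toss the coins of the algorithm.
2. Choose distinct nodes $u,v_1,\dots,v_{2m}$ uniformly. Let $\Gamma$ be the set of the other nodes.
3. Put each node of $\Gamma$ in $K$ independently with probability $\kappa$.
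4. For each $i\le2m$, put each node of $K$ in $D_i$ independently with probability $\lambda$.
5. Choose $z\subseteq\Gamma$ by including nodes independently, with probability $p$ in $K$ and $1/2$ outside $K$.
6. Choose a set $\mathcal A$ of processors independently of everything else. Its distribution is specified later.

Each set $z\setminus D_i$ is uniform on the subsets of $\Gamma$. For $B\subseteq\Gamma$, let $O_i(B)=\{j:(v_i,B)\in W_j\}$ be the set of owners of the score $s(v_i,B)$.

**Definition 7 (Split pair)** *For $1\le\ell\le m$, pair $\ell$ is split at $z$ if*
$$O_{2\ell-1}(z\setminus D_{2\ell-1})\subseteq\mathcal A\qquad\text{and}\qquad O_{2\ell}(z\setminus D_{2\ell})\cap\mathcal A=\emptyset.$$

We use the lower bound for set disjointness (Kalyanasundaram and Schnitger, 1992) in the form proved by Razborov (1992).

**Theorem 8 (Set disjointness)** *Two players hold $k$-subsets of a set of size $4k-1$ that have at most one common element. Every public-coin protocol that decides whether the subsets intersect, with error at most $1/3$, uses $\Omega(k)$ bits.*

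**Lemma 9 (Split pairs force communication)** *Suppose that the algorithm has failure probability $\eta$, and that some pair is split at $z$ with probability at least $16\eta$. Then its communication is at least $2^{n-3\kappa\lambda n-O(n^{1/10})}$ bits, even on integer scores of absolute value at most $n^4$.*

**Proof** *Candidates.* Repeat choice 5 independently to obtain $z_1,\dots,z_N$, where
$$N=\big\lfloor4\eta\,2^{|\Gamma|}e^{-2\kappa\lambda n}/m\big\rfloor.$$
Call an index $a$ *clean* if $z_a\setminus D_i\ne z_b\setminus D_i$ for all $i$ and all $b\ne a$. For fixed $a,b,i$, these two sets agree at each node independently. Since $p^2+(1-p)^2\le p$, they do so with probability at most
$$(1-\kappa)/2+\kappa\big(\lambda+(1-\lambda)p\big)=1/2+\kappa\lambda.$$
So a given index fails to be clean with probability at most $2mN2^{-|\Gamma|}e^{2\kappa\lambda n}\le8\eta$.

*Scores.* Given bits $x_{i,a}$, define for every clean $a$
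$$s(v_i,z_a\setminus D_i)=-|z_a\setminus D_i|-x_{i,a},\qquad s(u,z_a)=\sum_i|z_a\setminus D_i|-n|z_a|.$$
All other scores of $u$ and the $v_i$ equal $n^4$. A node of $\Gamma$ has score $0$ for the parent set $\{u,v_1,\dots,v_{2m}\}$, and score $n$ for every other parent set. Each bit with a clean index affects exactly one score.

A DAG that uses a score $n^4$ has positive total. In any other DAG, $u$ has a parent set $z_a$, and each $v_i$ has a parent set $B_i=z_{a_i}\setminus D_i$. By acyclicity, every node of $z_a\cup\bigcup_iB_i$ pays $n$. Put $E=\bigcup_iB_i\setminus z_a$. Since $B_i\cap D_i=\emptyset$, the total score is at least
$$(n-2m)|E|+\sum_i\big|(z_a\setminus D_i)\setminus B_i\big|-\sum_ix_{i,a_i}\ \ge\ -2m.$$
Equality requires $B_i=z_a\setminus D_i$ and $x_{i,a}=1$ for every $i$. Conversely, if these bits are all one, the total $-2m$ is attained: give the nodes of $z_a$ no parents, and give the rest of $\Gamma$ their parent set of score zero. Hence, if exactly one clean index $a$ has all its bits equal to one, every optimal DAG gives $u$ the parent set $z_a$.

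*Distribution of the bits.* Give each index $a$ an independent uniform label $\ell(a)\in\{1,\dots,m\}$ and an independent uniform pattern in $\{00,01,10\}$. The two bits of pair $\ell(a)$ follow the pattern, and the other bits of $a$ are one. Then choose a uniform index $a^*$ and set all its bits to one. The resulting input is independent of the coins of the algorithm. It does not depend on $\ell(a^*)$.

Call $a$ *good* if it is clean and some pair is split at $z_a$. Then $\Pr[a^*\text{ is good}]\ge8\eta$. Let $H$ be the set of good indices whose label is their first split pair. Since $\ell(a^*)$ affects neither goodness nor the output,
$$\Pr[a^*\in H]\ge8\eta/m,\qquad\Pr[a^*\in H\text{ and the algorithm fails}]\le\eta/m.$$
The first probability minus four times the second is at least $4\eta/m$. By averaging, we can fix everything except $a^*$ and the patterns on $H$ so that this remains true. Then
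$$|H|\ge4\eta N/m,\qquad\Pr[\text{failure}\mid a^*\in H]<1/4.$$

*Two-player protocol.* Alice simulates the processors in $\mathcal A$, and Bob simulates the others. For each $a\in H$, the first bit of its labeled pair is needed only by Alice, and the second only by Bob. All other bits are fixed. After the simulation, the player with the output announces the parent set of $u$. They accept if it equals $z_a$ for some $a\in H$ whose two bits are both one. This costs $O(n)$ extra bits.

This protocol never accepts disjoint inputs. It accepts with probability at least $3/4$ when a uniform position of $H$ has pattern $11$ and the others have independent uniform patterns in $\{00,01,10\}$.

Take an instance of Theorem 8 with $k=\lfloor|H|/10\rfloor$. If it is intersecting, the patterns $11,10,01,00$ occur $1,k-1,k-1,2k$ times. The players publicly sample the three pattern counts of $|H|-1$ independent uniform patterns. With probability $1-o(1)$, each count is at least $2k$. They append the public positions that would bring an intersecting instance to these counts, and apply a public random permutation. An intersecting instance now has the distribution above, up to error $o(1)$, and a disjoint instance stays disjoint.

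Theorem 8 therefore gives a lower bound of $\Omega(\eta N/m)-O(n)$ bits. This is at least the stated bound. ■

It remains to bound the probability of a split. All pairs have the same distribution, so we consider the first. Put
$$X_j=\{B\subseteq\Gamma:j\in O_1(B)\},\qquad Y_j=\{B\subseteq\Gamma:j\in O_2(B)\}.$$

**Lemma 10 (Load on the hard inputs)** *Both $\mathbb E\sum_j\mu(X_j)$ and $\mathbb E\sum_j\mu(Y_j)$ are at most $\rho+n^{-1/10}$. Moreover, $\mathbb E\sum_j\mu(X_j)\mu(Y_j)\le5\rho^2/P$.*

**Proof** Fix the coins, and let $B,B'$ be independent uniform subsets of $\Gamma$. Except with probability $e^{-\Omega(\sqrt n)}$, we have $|B|\ge n/2-n^{3/4}$ and $|B\cup B'|\ge3n/4-n^{3/4}$. The exceptional outcomes contribute only $Pe^{-\Omega(\sqrt n)}$ to each expectation.

The outcome $(v_1,B)=(v,b)$ requires the other $2m$ chosen nodes to avoid $b$. For nonexceptional $b$, its probability is at most
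$$\frac1{n2^{n-1}}\left(\frac{2(n-1-|b|)}{n-1}\right)^{2m}\le\frac{1+O(n^{-3/20})}{n2^{n-1}}.$$
Summing over $j$ and $(v,b)\in W_j$ proves the first claim. Similarly, a nonexceptional outcome $(v_1,B,v_2,B')=(v,b,v',b')$ has probability at most
$$\frac{4^{-(n-2)}}{n(n-1)}\left(\frac{4(n-2-|b\cup b'|)}{n-2}\right)^{2m-1}\le\frac{4+o(1)}{(n2^{n-1})^2}.$$
Summing over $j$ and $W_j\times W_j$ proves the second claim. ■

### 4.2 Constant Load

To *thin* a set is to delete each element independently with probability $\lambda$. The next lemma says that two large families can both be reached by thinning from many starting sets. The essential point is that the probability of a suitable starting set does not depend on $\lambda$. The proof is in Appendix B.

**Lemma 11 (Common supersets)** *Let $X,Y$ be families of subsets of $K$ with $\mu(X)\mu(Y)\ge e^{-h}$, where $h>0$. Let $z$ contain each element of $K$ independently with probability $p$. Let $\pi_X(z)$ and $\pi_Y(z)$ be the probabilities that a thinning of $z$ lies in $X$ and in $Y$, respectively. Then*
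$$\Pr\big[\pi_X(z)\pi_Y(z)\ge e^{-20h/\lambda}\big]\ge e^{-5h}/4.$$

We also use the following form of hypercontractivity (O'Donnell, 2014, Chapter 9). If $x$ is uniform on a cube and $y$ is obtained by resampling each coordinate independently with probability $\kappa$, then
$$\Pr[x\in X,\ y\in Y]\le\big(\mu(X)\mu(Y)\big)^{1/(2-\kappa)}.\tag{5}$$

**Theorem 12 (Lower bound at constant load)** *For every constant $\rho\ge1$ there are positive constants $P_0,\eta_0,C$ with the following property. Let $P\ge P_0$ and $\eta\le\eta_0$ satisfy (3). Then every static algorithm with load $\rho$ and failure probability $\eta$ has communication at least*
$$2^{\,n-Cn/(\ln P\cdot\ln(n/\eta))}\ \text{ bits}.$$

**Proof** Put
$$\kappa=\frac{2\ln(20\rho^2)}{\ln P},\qquad h=(12\rho+2)\ln2,\qquad\lambda=\frac{40h}{\ln(m/\eta)}.$$
For large $P_0$ and $n$, we have $\kappa\le1$ and $\lambda\le1/4$. Let $\mathcal A$ be a uniformly random set of processors.

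First consider auxiliary sets $x,y\subseteq\Gamma$ that equal $z$ outside $K$ and are independent and uniform inside $K$. By (5), Jensen's inequality and Lemma 10,
$$\Pr[O_1(x)\cap O_2(y)\ne\emptyset]\le P\left(\frac{5\rho^2}{P^2}\right)^{1/(2-\kappa)}\le5\rho^2P^{-\kappa/2}=\frac14.$$
By Lemma 10 and Markov's inequality, $|O_1(x)|+|O_2(y)|>12\rho$ also has probability at most $1/4$. Hence
$$\Pr\big[O_1(x)\subseteq\mathcal A,\ O_2(y)\cap\mathcal A=\emptyset\big]\ge2^{-12\rho-1}=2e^{-h}.$$

Condition on the coins, the chosen nodes, $K$, $z\setminus K$ and $\mathcal A$. The two events in the last display then define families $X,Y$ of subsets of $K$, and $\mathbb E[\mu(X)\mu(Y)]\ge2e^{-h}$. So $\mu(X)\mu(Y)\ge e^{-h}$ with probability at least $e^{-h}$.

Let $\pi_\ell$ be the probability that pair $\ell$ is split, given everything except the sets $D_i$. Then $\pi_1=\pi_X(z\cap K)\pi_Y(z\cap K)$. Since $e^{-20h/\lambda}=\sqrt{\eta/m}$, Lemma 11 and symmetry give
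$$\Pr\big[\pi_\ell\ge\sqrt{\eta/m}\,\big]\ge c_0:=e^{-6h}/4\qquad\text{for every }\ell.$$
Thus, with probability at least $c_0/2$, at least $c_0m/2$ pairs satisfy this inequality. Under the conditioning, the pairs are split independently. So some pair is split with probability at least
$$\frac{c_0}2\Big(1-e^{-c_0\sqrt{m\eta}/2}\Big)\ge\frac{c_0^2\sqrt\eta}8.$$
This is at least $16\eta$ when $\eta\le\eta_0:=(c_0^2/128)^2$.

Now apply Lemma 9. We have $\kappa\lambda=O(1/(L\ln P))$, and the term $O(n^{1/10})$ is smaller than $n/(L\ln P)$. ■

### 4.3 Load Close to One

For small $\varepsilon$, we need a finer statement: a small set must be noticeably larger than its interior. The proof is in Appendix C.

**Lemma 13 (Size of the interior)** *Let $0<\lambda\le1/4$ and $3\ln(1/\lambda)\le\Lambda\le1/\lambda$. For a subset $Y$ of a cube, let $\psi(x)$ be the probability that flipping each coordinate of $x$ independently with probability $\lambda$ gives a point outside $Y$. Put $Y^\circ=\{x:\psi(x)\le e^{-\Lambda}\}$. Then $\mu(Y)\ge(1-\lambda)\mu(Y^\circ)$. If $\mu(Y^\circ)\le\theta\le1/2$, then*
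$$\mu(Y)\ge(1-\lambda)\,\mu(Y^\circ)\Big(1+\tfrac1{36}\sqrt{\lambda\Lambda\ln(1/\theta)}\Big).$$

**Theorem 14 (Lower bound at load $1+\varepsilon$)** *There are absolute constants $P_0,C$ with the following property. Assume (3), $P\ge P_0$ and $\eta\le n^{-6}$. Then every static algorithm with load $1+\varepsilon$ and failure probability $\eta$ has communication at least $2^{n-Cd}$ bits.*

**Proof** For $\varepsilon>10^{-3}$, apply Theorem 12 with $\rho=2$. Otherwise, put
$$\kappa=1,\qquad\Lambda=\tfrac15\ln(1/\eta),\qquad\lambda=\frac{10^6\varepsilon^2}{\Lambda\ln P},\qquad\theta=P^{-1/2}.$$
Then $n^{-2/5}\le\lambda\le\varepsilon$, $\Lambda\ge\frac65\ln n$ and $\lambda\Lambda\le1$. So Lemma 13 applies.

Let $x=z\setminus D_1$ and $y=z\setminus D_2$. At each node, the patterns $10$ and $01$ both have probability $p\lambda(1-\lambda)=\lambda/2$. Thus $x$ is uniform, and $y$ is distributed as $x$ with each coordinate flipped with probability $\lambda$.

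Call $x$ *exposed* if $O_1(x)=\emptyset$, or if $O_1(x)=\{j\}$ and $x\notin Y_j^\circ$. We claim that $x$ is exposed with probability at least $\varepsilon$.

Suppose not. By Lemma 10,
$$\Pr[|O_1(x)|\ge2]\le\mathbb E|O_1(x)|-1+\Pr[O_1(x)=\emptyset]\le3\varepsilon.$$
Therefore $\mathbb E\sum_j\mu(X_j\cap Y_j^\circ)\ge1-4\varepsilon$.

Call $j$ *light* if $\mu(Y_j^\circ)\le\theta$. Every other $j$ has $\mu(Y_j)\ge\theta/2$. By Lemma 10, those other indices contribute at most $10(1+\varepsilon)^2/(P\theta)\le1/4$ to the last expectation, if $P_0$ is large. Hence $\mathbb E\sum_{j\text{ light}}\mu(Y_j^\circ)\ge1/2$.

For light $j$, the last factor in Lemma 13 is at least $1+18\varepsilon$. Thus
$$\mathbb E\sum_j\mu(Y_j)\ge(1-\varepsilon)(1-4\varepsilon+9\varepsilon)>1+2\varepsilon.$$
This contradicts Lemma 10 and proves the claim.

It follows that, with probability at least $\beta:=\varepsilon e^{-\Lambda}$, the set $O_1(x)$ has at most one element and is disjoint from $O_2(y)$. By Markov's inequality, $|O_2(y)|>4/\beta$ has probability at most $\beta/2$. Put each processor in $\mathcal A$ independently with probability $\beta/8$. Then the first pair is split with probability at least
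$$\frac\beta2\cdot\frac\beta8\cdot\frac12=\frac{\varepsilon^2\eta^{2/5}}{32}\ge16\eta.$$
Since $\lambda n=O(d)$ and $n^{1/10}=O(d)$, Lemma 9 completes the proof. ■

Together, Theorems 6, 12 and 14 give the trade-off.

**Corollary 15 (Optimal communication)** *Assume (3), and let $P$ exceed a suitable constant. Consider integer scores of absolute value at most $n^4$. The least communication of a static algorithm with load $1+\varepsilon$ and failure probability $\eta$ is*
$$2^{\,n-\Theta\left(\frac{\varepsilon^2n}{\ln P\,\ln(n/\eta)}\right)}\ \text{ bits}$$
*in each of two cases: (i) $\varepsilon$ is constant and $\eta$ is below a suitable constant; (ii) $\eta\le n^{-6}$.*

## 5. Discussions

Tamada et al. (2011) used redundant calculation to reduce communication. Corollary 15 determines how far this exchange can go for static algorithms, up to a constant factor in the exponent saved. The optimum is attained with linear speedup and a single exchange of table entries.

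The exchange is needed only because parent sets may be large. If the in-degree is at most $\sqrt n$, there are $2^{o(g)}$ allowed parent sets, and they lie in every region. Each processor can then compute $F$ at all checkpoints by scanning them, within the time bound of Theorem 6. Only the random choices and the final networks need to be sent.

The results have three limitations. First, the constants are large, so we claim no improvement for networks of 30 to 40 nodes. Second, Halo-OS always returns a DAG but does not certify its optimality. Randomization is necessary for the saving: Theorem 12 with $\eta=\exp(-n^{1/10})$ shows that, for $P\ge P_0$ in our range, a deterministic static algorithm with constant load needs $2^{n-O(n^{9/10}/\ln P)}$ bits. Third, the lower bounds do not cover algorithms that choose further scores after seeing earlier ones, as branch and bound does, or that exploit the formula of a particular score. We leave the communication cost of such algorithms open.

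## Appendix A. Proof of Inequality (4)

Let $Z$ be binomial with parameters $t$ and $1/2$, and put $b(k)=\Pr[Z=k]$. Let $0\le k\le t/2$. Induction on $k$ gives
$$\sum_{j\le k}(t/2-j)\,b(j)=\tfrac12(t-k)\,b(k)\ge\tfrac t4\,b(k).$$
For $\xi>0$, Jensen's inequality and Hoeffding's lemma give
$$\exp\big(\xi\,\mathbb E[t/2-Z\mid Z\le k]\big)\le e^{\xi^2t/8}/\Phi(k).$$
Optimizing $\xi$ bounds this conditional expectation by $\sqrt{t\ln(1/\Phi(k))/2}$. Hence
$$b(k)\le3\,\Phi(k)\sqrt{\ln(1/\Phi(k))/t}.$$

For the integer $i$ in (4), we have $\Phi(i+1)>y$. Also $i+1\le t/2$, because $t$ is even and $y\le1/2$. Since $b$ increases up to $t/2$,
$$\Phi(i+1)-\Phi(i-2r)\le(2r+1)\,b(i+1)\le w(y)\,\Phi(i+1).\qquad■$$

## Appendix B. Proof of Lemma 11

The lemma is related to reverse hypercontractivity (Mossel et al., 2006). The proof uses a sequential coupling in the manner of Marton (1996).

We generate $x,y,\tilde z$ one coordinate at a time. Let $1/2+\alpha_i$ be the probability that coordinate $i$ of a uniform element of $X$ is one, given that its earlier coordinates equal those of $x$. Define $1/2+\beta_i$ in the same way from $Y$ and $y$. Put $a_i=\max\{|\alpha_i|,|\beta_i|\}$. Draw a fresh uniform $\omega_i\in[0,1]$ and set
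$$x_i=\mathbf 1[\omega_i\le\tfrac12+\alpha_i],\qquad y_i=\mathbf 1[\omega_i\le\tfrac12+\beta_i],\qquad\tilde z_i=\mathbf 1[\omega_i\le p+a_i].$$
Then $x$ is uniform on $X$, $y$ is uniform on $Y$, and $x,y\subseteq\tilde z$. The chain rule for relative entropy and Pinsker's inequality give
$$2\,\mathbb E\sum_ia_i^2\le\ln\frac1{\mu(X)}+\ln\frac1{\mu(Y)}\le h.$$

We compare the law of $(x,\tilde z)$ with the reference law of a thinning of $z$ together with $z$. The reference law is a product. In each coordinate it gives the patterns $11,01,00$ the probabilities
$$\tfrac12,\qquad p-\tfrac12\ge\tfrac\lambda2,\qquad1-p\ge\tfrac13.$$
Given all earlier draws, our probabilities differ from these by at most $a_i$, $2a_i$ and $a_i$. Relative entropy is at most the $\chi^2$ divergence, so coordinate $i$ contributes at most $(2+8/\lambda+3)a_i^2\le10a_i^2/\lambda$.

By the chain rule and convexity, $(x,\tilde z)$ has relative entropy at most $5h/\lambda$ from the reference law. The same holds for $(y,\tilde z)$. For $\tilde z$ alone, coordinate $i$ contributes at most $5a_i^2$, so its relative entropy from $z$ is at most $5h/2$.

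Given $\tilde z$, the law of $x$ is supported on $X$. Its relative entropy from the thinning law is therefore at least $-\ln\pi_X(\tilde z)$. The same holds for $y$, so
$$\mathbb E\big[-\ln(\pi_X(\tilde z)\pi_Y(\tilde z))\big]\le10h/\lambda.$$
By Markov's inequality, $\tilde z$ satisfies the event in the lemma with probability at least $1/2$. If $z$ satisfies it with probability $\gamma$, the data processing inequality gives $\frac12\ln(1/\gamma)-\ln2\le5h/2$. Hence $\gamma\ge e^{-5h}/4$. ■

## Appendix C. Proof of Lemma 13

Write $x^i$ for $x$ with coordinate $i$ flipped. Put
$$\nabla^+f(x)=\Big(\sum_i\big(f(x)-f(x^i)\big)_+^2\Big)^{1/2},\qquad J(a)=a\sqrt{\ln(e/a)}.$$
On $[0,1]$, the function $J$ increases from $J(0)=0$ to $J(1)=1$.

The following inequality is a variant of those of Talagrand (1993) and Bobkov and Götze (1999); see also Beltran et al. (2023). We prove it by their inductive method.

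**Lemma 16 (One-sided isoperimetry)** *Every function $f$ from a cube to $[0,1]$ satisfies*
$$J(\mathbb Ef)\le\mathbb E\sqrt{J(f)^2+3(\nabla^+f)^2}.$$

**Proof** Let $0\le b<a\le1$, and put $\Delta=2J(\frac{a+b}2)-J(a)-J(b)$. For $b<c<a$, we have $0\le-J''(c)\le3/(4c\sqrt{\ln(e/a)})$ and $(c-b)/c\le(a-b)/a$. Hence
$$0\le\Delta=\int_b^a\min\{c-b,a-c\}\,(-J''(c))\,dc\le\frac{3(a-b)^2}{4J(a)}.$$
Since $J(a)\ge a-b$, this gives $(J(a)+\Delta)^2\le J(a)^2+3(a-b)^2$. That is,
$$2J\big(\tfrac{a+b}2\big)\le J(b)+\sqrt{J(a)^2+3(a-b)^2}.\tag{6}$$

Now use induction on the dimension. Let $a\ge b$ be the means of $f$ on the two halves defined by the last coordinate. On the half with mean $b$, the integrand has mean at least $J(b)$, by induction. On the other half it has mean at least $\sqrt{J(a)^2+3(a-b)^2}$, by induction and convexity of the Euclidean norm. Inequality (6) completes the step. ■

**Proof of Lemma 13** Put $\varphi=-\ln\psi$ and $S=\{x:\varphi(x)>\Lambda/3\}\supseteq Y^\circ$. Since $e^{-\Lambda/3}\le\lambda$,
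$$\mu(Y)=\mathbb E(1-\psi)\ge(1-\lambda)\,\mu(S).\tag{7}$$
This proves the first claim. For the second, we may assume $0<\mu(Y^\circ)\le\theta$. Then $Y$ is not the whole cube, so $\psi>0$ everywhere.

Fix $x$, and condition the random flips on ending outside $Y$. Let $p_i$ be the conditional probability that coordinate $i$ is flipped. Then
$$\frac{\psi(x^i)}{\psi(x)}=p_i\frac{1-\lambda}\lambda+(1-p_i)\frac\lambda{1-\lambda}=1+\frac{(p_i-\lambda)(1-2\lambda)}{\lambda(1-\lambda)}\le\max\Big\{1,\frac{p_i}\lambda\Big\}.\tag{8}$$
The conditioned flips have relative entropy $\varphi(x)$ from a product law. Hence the relative entropies of the single coordinates sum to at most $\varphi(x)$. For $p_i>\lambda$, the relative entropy of coordinate $i$ is at least $(\sqrt{p_i}-\sqrt\lambda)^2\ge\frac\lambda4\ln^2(p_i/\lambda)$. With (8), this gives
$$\nabla^+\varphi(x)\le2\sqrt{\varphi(x)/\lambda}.$$

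Let $f=\min\{1,\max\{0,3\varphi/\Lambda-1\}\}$. Outside $S$, we have $f=0$ and $\nabla^+f=0$. If $x\in Y^\circ$, then (8) gives $\varphi(x^i)\ge\Lambda-\ln(1/\lambda)\ge2\Lambda/3$ for every $i$. So $f(x)=1$ and $\nabla^+f(x)=0$. On $S\setminus Y^\circ$, we have $\varphi<\Lambda$, and hence $\nabla^+f\le6/\sqrt{\lambda\Lambda}$.

Lemma 16 and $\lambda\Lambda\le1$ now give
$$J(\mu(Y^\circ))\le J(\mathbb Ef)\le\mu(Y^\circ)+\frac{12}{\sqrt{\lambda\Lambda}}\,\mu(S\setminus Y^\circ).$$
Since $\sqrt{1+c}-1\ge\sqrt c/3$ for $c\ge\ln2$, it follows that
$$\mu(S\setminus Y^\circ)\ge\tfrac1{36}\,\mu(Y^\circ)\sqrt{\lambda\Lambda\ln(1/\theta)}.$$
Together with (7), this proves the lemma. ■
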